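# Sharp Breakdown of EPEM for Multiple Class Monotone Missing Data with Unequal Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple class data with monotone missingness are often analysed under a common covariance matrix, whose maximum likelihood estimator is given by the EPEM algorithm of Nguyen et al. Real classes have only approximately equal covariances. With complete data, the pooled estimator then converges to their average. We show that with monotone missing data its limit can be arbitrarily far from every such average, and we determine how far.

Suppose that the class covariances agree up to a factor $\kappa>1$ and the pattern has $k$ steps. For two classes, the worst-case variance inflation is $\beta^{k+o(k)}$, where $1/\beta$ is the elliptic modulus with nome $\kappa^{-2}$. As $\kappa\to1$, breakdown occurs exactly at $\log\kappa\,\log k=\pi^2/2$. For $G\le k$ classes, the tolerated size of $\kappa-1$ has order $1/(\sqrt G\log(2k/G))$. For $G\ge k$, the worst case obeys an exact recursion. In linear discriminant analysis, using the incomplete observations can turn an almost perfect classifier into an almost random one.

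## 1 Introduction

Groups in a longitudinal study rarely drop out at the same pace. For instance, treated patients may leave early because of side effects, while controls leave later for lack of benefit. The data are then monotone, and the class proportions change from visit to visit.

For such data, Nguyen et al. [1] derived the maximum likelihood estimators (MLEs) of the class means and a common covariance matrix. They called the resulting algorithm EPEM, applied it to linear discriminant analysis (LDA), and reported that it tolerates non-normality. We ask about its other assumption: **how nearly equal must the class covariances be?**

EPEM fits one regression per step, each to a different mixture of the classes. Every one of these regressions is reasonable, but the covariance assembled from them need not be. The effect persists with infinite samples, with normal data, and with dropout that is completely at random within each class.

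Our contributions are the following. (1) For two classes, we find the exact exponential rate of the worst-case bias. (2) We find the sharp breakdown threshold for two nearly equal covariances, and the limiting worst case below it. (3) We determine the tolerance for any number of classes up to constants, and the exact worst case when there are at least as many classes as steps. (4) We find the exact rate at which the worst-case LDA error approaches $1/2$.

Section 2 reviews earlier work. Section 3 states the results for two classes and then for many. Section 4 treats LDA, Section 5 gives numerical values, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Works

The related literature falls into three groups. The first concerns estimation and classification from incomplete normal data. Anderson [2] factored the monotone likelihood, and [1] gave the multiple class formulas and their consistency under equal covariances. Shutoh et al. [3] and Cai and Zhang [4] studied LDA with missing data, also under equal covariances. The DPER paper [5] compares estimation with and without that assumption empirically.

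The second group concerns misspecification. Golden et al. [6] identify the limit of a misspecified missing-data MLE as a Kullback–Leibler projection, and the limit in our Lemma 1 is an instance of this. Lu and Mehrotra [7] and Gosho and Maruo [8] examine how misspecified or unequal covariances affect treatment comparisons in clinical trials.

The third group is matrix analysis. Triangular truncation has logarithmic norm [9], and we use the cotangent sum of Mathias [10] for its sharp constant. The same logarithm governs perturbations of Cholesky factors [11]. Triangular matrices that are nearly orthogonal but far from the identity are familiar from nest algebras [12]. It is also known that blending two stably invertible whitening filters can destroy that property [13]. Our proofs use the annulus inequality of Crouzeix and Greenbaum [14], Schwarz's map of an ellipse [15], and a product of reflections modelled on a Coxeter element. The constant in Lemma 2 has the same form as the lower bound in Kadec's $1/4$-theorem [16].

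To our knowledge, the worst-case bias of the pooled monotone MLE under unequal class covariances has not been studied before.

## 3 Methodology

We write $A'$ for the transpose, $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\preceq$ for the positive semidefinite order.

### 3.1 Data Partition and the Limit of EPEM

There are $p$ variables in $k$ consecutive blocks. Class $g\in\{1,\dots,G\}$ consists of i.i.d. vectors with mean $\mu^{(g)}$ and positive definite covariance $\Sigma^{(g)}$. Normality is not required. The first $n_i^{(g)}$ vectors are observed on blocks $1,\dots,i$, where the counts $n_1^{(g)}\ge\dots\ge n_k^{(g)}$ are not random. Let $\bar x_i^{(g)}$ and $S_i^{(g)}$ be their sample mean and covariance on these blocks. Put
$$n_i=\sum_g n_i^{(g)},\qquad W_i=\sum_g(n_i^{(g)}-1)S_i^{(g)}.$$

Let the bracket index $1$ refer to blocks $1,\dots,i-1$ and the index $2$ to block $i$. EPEM starts from $\hat\mu_1^{(g)}=\bar x_1^{(g)}$ and $\hat\Sigma_1=W_1/n_1$. It computes $P_i=[W_i]_{21}[W_i]_{11}^{-1}$ and $Q_i=([W_i]_{22}-P_i[W_i]_{12})/n_i$, and then
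$$
\hat\mu_i^{(g)}=\begin{pmatrix}\hat\mu_{i-1}^{(g)}\\ [\bar x_i^{(g)}]_2-P_i([\bar x_i^{(g)}]_1-\hat\mu_{i-1}^{(g)})\end{pmatrix},\qquad
\hat\Sigma_i=\begin{pmatrix}\hat\Sigma_{i-1}&\hat\Sigma_{i-1}P_i'\\ P_i\hat\Sigma_{i-1}&Q_i+P_i\hat\Sigma_{i-1}P_i'\end{pmatrix}.\tag{1}
$$

Fix $p,k,G$ and let $n_1\to\infty$ with $n_i^{(g)}/n_1\to\nu_i^{(g)}>0$. Define
$$\nu_i=\sum_g\nu_i^{(g)},\qquad w_i^{(g)}=\nu_i^{(g)}/\nu_i,\qquad C_i=\sum_g w_i^{(g)}\Sigma^{(g)}.$$
We call the sequence of class proportions $(w_1,\dots,w_k)$ the *design*. We assume that
$$I\preceq\Sigma^{(g)}\preceq\kappa I\quad\text{for all }g,\tag{2}$$
where $\kappa>1$. The identity is only a normalization and can be replaced by any reference covariance (Appendix B).

Let $T(C)$ be the lower triangular matrix with positive diagonal such that $T(C)\,C\,T(C)'=I$. Let $E_i$ be the coordinate projection onto block $i$.

**Lemma 1.** *In probability, $\hat\mu_k^{(g)}\to\mu^{(g)}$ and*
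$$\hat\Sigma_k\to\Sigma_*=(T_*'T_*)^{-1},\qquad T_*=\sum_{i=1}^kE_iT(C_i).\tag{3}$$
*Under (2), $\|\Sigma_*\|\le\kappa\,\nu_k^{1-\kappa}$.*

Our object of study is
$$\Lambda_{k,G}(\kappa)=\sup\|\Sigma_*\|,$$
where the supremum is over all block sizes, all designs and all covariances satisfying (2). With complete data, $\Lambda_{1,G}(\kappa)=\kappa$.

### 3.2 Worst-case Bias for Two-class Monotone Missing Data

For two classes, the design is the sequence $s_i=w_i^{(2)}$. Put
$$a(s)=1-s+\kappa s,\qquad b(s)=1-s+s/\kappa,\qquad
\beta=\beta(\kappa)=\left(\frac{\sum_{n\in\mathbb Z}\kappa^{-2n^2}}{\sum_{n\in\mathbb Z}\kappa^{-2(n+1/2)^2}}\right)^{2}.$$

**Theorem 3.1 (Exact exponential rate).** *For every $\kappa>1$ we have $\beta>1$, and for every $k\ge2$,*
$$\frac{\beta^{k-1}-1}{\kappa}\le\Lambda_{k,2}(\kappa)\le\frac{94\,\kappa^4}{(\kappa-1)^2}\,k\,\beta^{k+1}.$$
*For the fixed design $s,t,s,t,\dots$ with $s<t$, the supremum of $\|\Sigma_*\|$ lies between two positive multiples of $\beta(\tilde\kappa)^k$, where*
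$$\tilde\kappa^2=\frac{a(t)b(s)}{a(s)b(t)}.$$
*The multiples depend only on $\kappa,s,t$.*

For example, let two classes of equal size take turns losing a fraction $1-r$ of their remaining members. Then $\tilde\kappa^2=(\kappa+r)/(\kappa r+1)>1$. So every $r<1$ and every $\kappa>1$ allow exponential bias.

By Poisson summation, $\beta-1\sim8\exp(-\pi^2/(2\log\kappa))$ as $\kappa\to1$. The growth rate therefore vanishes to every order in $\kappa-1$. The next theorem locates the onset of the growth.

**Theorem 3.2 (Sharp threshold).** *If $L=(\kappa-1)(4+\log k)/\pi<\pi/2$, then*
$$\Lambda_{k,2}(\kappa)\le\frac{\kappa}{1-\sin L}.$$
*If $\kappa\to1$ and $\pi^{-1}\log\kappa\,\log k\to\tau\in[0,\infty]$, then*
$$\Lambda_{k,2}(\kappa)\to\begin{cases}(1-\sin\tau)^{-1},&\tau<\pi/2,\\ \infty,&\tau\ge\pi/2.\end{cases}$$

These theorems are proved in Appendices C and D.

### 3.3 Worst-case Bias for Multiple-class Monotone Missing Data

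**Theorem 3.3 (Many classes).** *Let $\lambda_1=\kappa$. For $i\ge2$, let $\lambda_i>\lambda_{i-1}$ be the unique solution of*
$$\frac1{\lambda_{i-1}}=\frac1{\lambda_i}+\frac{(\sqrt{\lambda_i-1}-\sqrt{\lambda_i-\kappa})^2}{\kappa}.\tag{4}$$
*If $G\ge k$, then $\Lambda_{k,G}(\kappa)=\lambda_k$. With the Kantorovich constant $K=(\kappa+1)^2/(4\kappa)$, we have $\lambda_k\ge\kappa K^{k-1}$, and $\lambda_k/K^k$ has a finite positive limit.*

**Theorem 3.4 (Tolerance for any number of classes).** *For $2\le G\le k$, put*
$$\eta=(\kappa-1)\sqrt G\,\log(2k/G).$$

1. *If $\eta\le1/36$, then $\|\Sigma_*-I\|\le20\eta$ for every problem satisfying (2).*
2. *Along any sequence of $(k,G,\kappa)$ with $\kappa\to1$, we have $\Lambda_{k,G}(\kappa)\to1$ if and only if $\eta\to0$. If $\eta\to\infty$, then $\Lambda_{k,G}(\kappa)\to\infty$.*

Thus the tolerance falls from $1/\log k$ for two classes to $1/\sqrt k$ for $k$ classes. The proofs are in Appendices E and F.

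By (3), the bias disappears if every step uses the same mixture. Standard inverse probability weighting achieves this, and we record it for comparison.

**Algorithm 3.1** (EPEM with fixed class weights).

1. Input: the counts $n_i^{(g)}$ and the statistics $\bar x_i^{(g)},S_i^{(g)}$.
2. Set $W_i\leftarrow n_i\sum_g(n_1^{(g)}/n_1)S_i^{(g)}$ for each $i$.
3. Run (1) and output $\hat\mu_k^{(g)}$ and $\hat\Sigma_k$.

Its covariance estimate converges to $C_1$, the limit that complete data would have given.

## 4 Applications in Linear Discriminant Analysis with Unequal Covariances

Consider two normal classes satisfying (2), with $|\mu^{(1)}-\mu^{(2)}|=\Delta>0$. They have equal prior probabilities and equal sizes at the first step. The point to be classified is fully observed. Let $e_k$ be the supremum, over all such problems with $k$ steps, of the large-sample error of the EPEM discriminant rule of [1]. Let $\Phi$ be the standard normal distribution function.

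**Theorem 4.1.** *For every $\kappa>1$ and $\Delta>0$,*
$$\lim_{k\to\infty}\left(\tfrac12-e_k\right)^{1/k}=\beta(\kappa)^{-1/2}<1.$$
*On each of these problems, equal-prior LDA based on the complete cases alone, or on Algorithm 3.1, has large-sample error at most $\Phi(-\Delta/(2\kappa))$.*

The proof is in Appendix G. With $\Delta$ large and then $k$ large, deleting the incomplete observations gives error near $0$, while using them can give error near $1/2$.

## 5 Numerical Illustration

### 5.1 Settings

Table 1 evaluates the formulas of Section 3. No simulation is involved.

| $\kappa$ | Two-class rate $\beta$ | Many-class rate $K$ | $\exp(\pi^2/(2\log\kappa))$ |
|---|---|---|---|
| 1.5 | 1.00004 | 1.042 | $1.9\times10^5$ |
| 2 | 1.0065 | 1.125 | 1236 |
| 4 | 1.256 | 1.563 | 35 |
| 10 | 2.600 | 3.025 | 8.5 |

*Table 1: Worst-case growth per step, and the critical number of steps given by the asymptotic formula of Theorem 3.2.*

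### 5.2 Results and Discussion

Two similar classes are well protected against exponential growth. At $\kappa=1.5$, the two-class growth exponent is about a thousand times smaller than the many-class exponent. At $\kappa=10$, most of this protection is gone. These figures are worst cases: by Lemma 1, a large bias at moderate $\kappa$ also requires a small fraction $\nu_k$ of complete observations.

## 6 Conclusion

The equal covariance assumption of EPEM becomes more demanding as the numbers of steps and classes grow. We have found the exact rate and threshold for two classes, the exact worst case for $G\ge k$, and the order of the tolerance in between. We have not determined the exact rate or threshold for fixed $G\ge3$, nor whether the factor $k$ in Theorem 3.1 can be removed.

## References

1. T. Nguyen, D. H. M. Nguyen, H. Nguyen, B. T. Nguyen, B. A. Wade. EPEM: Efficient parameter estimation for multiple class monotone missing data. arXiv:2009.11360, 2020.
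2. T. W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *J. Amer. Statist. Assoc.* 52, 1957.
3. N. Shutoh, M. Hyodo, T. Pavlenko, T. Seo. Constrained linear discriminant rule via the Studentized classification statistic based on monotone missing data. *SUT J. Math.* 48, 2012.
4. T. T. Cai, L. Zhang. High-dimensional linear discriminant analysis: optimality, adaptive algorithm, and missing data. *J. R. Stat. Soc. B* 81, 2019.
5. T. Nguyen, K. M. Nguyen-Duy, D. H. M. Nguyen, B. T. Nguyen, B. A. Wade. DPER: Efficient parameter estimation for randomly missing data. arXiv:2106.05190, 2021.
6. R. M. Golden, S. S. Henley, H. White, T. M. Kashner. Consequences of model misspecification for maximum likelihood estimation with missing data. *Econometrics* 7, 2019.
7. K. Lu, D. V. Mehrotra. Specification of covariance structure in longitudinal data analysis for randomized clinical trials. *Stat. Med.* 29, 2010.
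8. M. Gosho, K. Maruo. Effect of heteroscedasticity between treatment groups on mixed-effects models for repeated measures. *Pharm. Stat.* 17, 2018.
9. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.
10. R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* 14, 1993.
11. A. Edelman, W. F. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numer. Linear Algebra Appl.* 2, 1995.
12. K. R. Davidson. *Nest Algebras*. Longman, 1988.
13. J. Kennington et al. Gauge theoretic signal processing II: Zero-latency whitening for early warning pipelines. arXiv:2604.25116, 2026.
14. M. Crouzeix, A. Greenbaum. Spectral sets: numerical range and beyond. *SIAM J. Matrix Anal. Appl.* 40, 2019. arXiv:1803.10904.
15. Z. Nehari. *Conformal Mapping*. McGraw-Hill, 1952.
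16. M. I. Kadec. The exact value of the Paley–Wiener constant. *Soviet Math. Dokl.* 5, 1964.

## Appendix A. An Illustration for Section 3.1

Let $p=k=2$, $\Sigma^{(1)}=6I$ and $\Sigma^{(2)}=\begin{pmatrix}2&2\\2&5\end{pmatrix}$. The classes start with equal sizes, and almost all of class 1 leaves after the first step. That step gives variance $4$. In the limit, the second step gives slope $1$ and residual variance $3$, so
$$\Sigma_*=\begin{pmatrix}4&4\\4&7\end{pmatrix}.$$
The second variable is assigned variance $7$, although its variances in the two classes are $6$ and $5$.

## Appendix B. Proof of Lemma 1 and Some Reductions

By the law of large numbers, $W_i/n_i$ converges to the leading submatrix of $C_i$. Hence $P_i$ and $Q_i$ converge to the coefficient $B_i$ and residual covariance $H_i$ of the regression of block $i$ on the earlier blocks under $C_i$. Induction in (1) gives consistency of the means. It also gives a limit $\Sigma_*$ with regression parameters $(B_i,H_i)$. The $i$th block rows of $T(\Sigma_*)$ and $T(C_i)$ both equal $T(H_i)(-B_i,I,0)$, which proves (3).

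For $r=\nu_i/\nu_{i-1}$, the counts are nonincreasing, so
$$C_{i-1}\preceq rC_i+(1-r)\kappa I\preceq\big(1+(\kappa-1)(1-r)\big)C_i\preceq r^{1-\kappa}C_i.$$
If $\Sigma_*\preceq cC_i$ on the first $i-1$ blocks and $c\ge1$, the same holds on the first $i$ blocks, because both matrices are extended by (1) with the same $(B_i,H_i)$. By induction, $\Sigma_*\preceq\nu_k^{1-\kappa}C_k$. ∎

The later proofs use three reductions.

**(a) Designs.** Every sequence of positive probability vectors is a design: take $\nu_i^{(g)}=\varepsilon^{i-1}w_i^{(g)}$ with $\varepsilon$ small. By continuity of (3), allowing zero proportions does not change the supremum. Also, $\Lambda_{k,G}(\kappa)$ is nondecreasing in $\kappa$, $G$ and $k$, since one can add an unused class or an independent variable.

**(b) Reference covariance.** If $A$ is lower triangular with positive diagonal, then $T(ACA')=T(C)A^{-1}$. Transforming the data by $A$ therefore sends $\Sigma_*$ to $A\Sigma_*A'$. Taking $A=T(\Sigma_0)$ shows that
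$$\Sigma_0\preceq\Sigma^{(g)}\preceq\kappa\Sigma_0\text{ for all }g\quad\Longrightarrow\quad\Sigma_*\preceq\Lambda_{k,G}(\kappa)\,\Sigma_0.$$
For two classes, such a $\Sigma_0$ exists whenever $\kappa^{-1}\Sigma^{(1)}\preceq\Sigma^{(2)}\preceq\kappa\Sigma^{(1)}$. To find it, diagonalize both matrices by a congruence and take the entrywise minimum.

**(c) Blocks of size one.** Given $x\ne0$, write $(T_*')^{-1}x=\sum_ic_if_i$, where $f_i$ is a unit vector in block $i$. Put $v_i=T(C_i)'f_i$ and $V=(v_1,\dots,v_k)$. Then $x=Vc$ and $x'\Sigma_*x=|c|^2$.

The last nonzero block of $v_i$ is block $i$, while $C_iv_i=T(C_i)^{-1}f_i$ vanishes on the earlier blocks. Thus $V$ has full column rank, and
$$v_j'C_iv_i=\delta_{ij}\qquad(j\le i).\tag{5}$$
By (5), the problem with covariances $V'\Sigma^{(g)}V$, blocks of size one and the same design has limit $I_k$. Its reference covariance is $V'V$, and $|c|^2/(c'V'Vc)=x'\Sigma_*x/|x|^2$. By (b), bounds on the spectrum of $\Sigma_*$ need only be proved for $p=k$.

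## Appendix C. Proof of Theorem 3.1

We use two published results.

*Annulus inequality* [14, §5]. If a Hilbert space operator satisfies $\|F\|,\|F^{-1}\|\le\kappa$, then $\|f(F)\|\le(1+\sqrt2)\max|f|$ for every $f$ continuous on $\kappa^{-1}\le|\zeta|\le\kappa$ and holomorphic inside.

*Schwarz's map* [15, Ch. VI]. Let $\theta_2(q)=\sum_nq^{(n+1/2)^2}$ and $\theta_3(q)=\sum_nq^{n^2}$. The ellipse
$$\mathcal E=\{z:|z-1|+|z+1|<\kappa+\kappa^{-1}\}$$
has a conformal map onto the unit disc that is real on the real axis and sends $\pm1$ to $\pm\xi$, where $\xi=\theta_2(\kappa^{-4})/\theta_3(\kappa^{-4})$.

The classical identities $\theta_2(q)^2=2\theta_2(q^2)\theta_3(q^2)$ and $\theta_3(q)^2=\theta_2(q^2)^2+\theta_3(q^2)^2$ give $2\xi/(1+\xi^2)=1/\beta$. After a real automorphism of the disc, we obtain a conformal map $\phi$ of $\mathcal E$ onto the disc with
$$\phi(1)=0,\qquad\phi(-1)=1/\beta.$$
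It extends to a homeomorphism of the closures. In particular, $\beta>1$.

**(a) A product of reflections.** Put $C(s)=(1-s)\Sigma^{(1)}+s\Sigma^{(2)}$, $T_s=T(C(s))$ and $|x|_s=|T_sx|$. As $s$ increases, $C(s)/a(s)$ moves along the segment from $\Sigma^{(1)}$ down to $\Sigma^{(2)}/\kappa$. Likewise, $C(s)/b(s)$ moves from $\Sigma^{(1)}$ up to $\kappa\Sigma^{(2)}$. Hence
$$a(s)|x|_s^2\text{ is nondecreasing},\qquad b(s)|x|_s^2\text{ is nonincreasing}.\tag{6}$$

Let $t_1<\dots<t_d$ be the distinct values in the design. Define
$$J_l=\sum_{i:\,s_i=t_l}E_i,\qquad R_l=T_{t_l}^{-1}(I-2J_l)T_{t_l},\qquad F=-R_d\cdots R_1.$$
The reflections are ordered by class proportion rather than by time, so the norm changes in only one sweep from $s=0$ to $s=1$.

Each $R_l$ is an isometry of $|\cdot|_{t_l}$. Applying (6) between consecutive reflections gives
$$\kappa^{-1/2}|x|_0\le|Fx|_1\le\kappa^{1/2}|x|_0.$$
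The same bounds hold for $|x|_1$. So $\|F\|_1,\|F^{-1}\|_1\le\kappa$, where $\|\cdot\|_1$ is the operator norm for the Hilbert norm $|\cdot|_1$.

Next, we have the telescoping identity
$$I+F=\sum_lR_d\cdots R_{l+1}(I-R_l),$$
and $|(I-R_l)x|_{t_l}=2|J_lT_*x|$. By (6) and Cauchy–Schwarz, $|(I+F)x|_1\le2\sqrt{\kappa d}\,|T_*x|$. Since $|x|\le\sqrt\kappa\,|x|_1$,
$$\|\Sigma_*\|\le4\kappa^2d\,\|(I+F)^{-1}\|_1^2.\tag{7}$$
The inverse exists because $F$ is block lower triangular with identity diagonal blocks. In particular, $(F-I)^k=0$.

**(b) The upper bound.** Put $m=\lceil k/2\rceil$ and
$$f(\zeta)=\frac{1-\big[\beta\,\phi\big((\zeta+\zeta^{-1})/2\big)\big]^m}{1+\zeta}.$$
The map $\zeta\mapsto(\zeta+\zeta^{-1})/2$ sends the open annulus into $\mathcal E$, and the singularity of $f$ at $-1$ is removable. Near $1$, we have $f(\zeta)=(1+\zeta)^{-1}+O((\zeta-1)^{2m})$. Therefore $f(F)=(I+F)^{-1}$.

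On the boundary of the annulus, $|f|\le2\beta^m\kappa/(\kappa-1)$. The annulus inequality and (7) give
$$\|\Sigma_*\|\le94\,\kappa^4(\kappa-1)^{-2}\,d\,\beta^{k+1},\tag{8}$$
and $d\le k$.

**(c) The lower bound.** Let $\psi=\phi^{-1}$ and $B(z)=(1-\beta z)/(\beta-z)$. The functions $(1+\psi)/(2B)$ and $(1-\psi)/(2z)$ are holomorphic in the disc, and continuous and zero-free on its closure. They equal $\beta$ at $0$ and at $1/\beta$, respectively. So they have square roots $u$ and $v$ with real Taylor coefficients and $u(0)>0$. Set
$$M(z)=\begin{pmatrix}u&zv\\-v&Bu\end{pmatrix}.$$
Then $\det M=1$. On the unit circle $|B|=1$, so the squared Frobenius norm of $M$ is
$$|1+\psi|+|1-\psi|=\kappa+\kappa^{-1}.$$
Its singular values there are therefore $\kappa^{\pm1/2}$.

Now let $m=\lfloor k/2\rfloor$. Let $\mathbf M$ be the $2m\times2m$ lower block Toeplitz matrix of the Taylor coefficients of $M$. Like $M(0)$, it is lower triangular with positive diagonal. Its inverse is the corresponding matrix for $M^{-1}$, so Parseval's identity gives $\|\mathbf M^{\pm1}\|\le\sqrt\kappa$.

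Take $\Sigma^{(1)}=I$, $\Sigma^{(2)}=(\mathbf M'\mathbf M)^{-1}$, blocks of size one, and the design $0,1,0,1,\dots$. Let
$$x=(0,1,0,\beta,\dots,0,\beta^{m-1})'.$$
The odd entries of $T_*x$ vanish. The even entries are the first $m$ Taylor coefficients of $Bu/(1-\beta z)=u/(\beta-z)$. Since $|u|\le\sqrt\kappa$,
$$|T_*x|^2\le\frac{\kappa}{\beta^2-1},\qquad|x|^2=\frac{\beta^{2m}-1}{\beta^2-1}.$$
Reduction (b) supplies a reference covariance $\Sigma_0\preceq I$. Hence $\Lambda_{k,2}(\kappa)\ge\|\Sigma_*\|\ge(\beta^{2m}-1)/\kappa$.

**(d) Alternating designs.** An eigenvalue $\lambda$ of $(\Sigma^{(1)})^{-1}\Sigma^{(2)}$ corresponds to the eigenvalue $(1-t+t\lambda)/(1-s+s\lambda)$ of $C(s)^{-1}C(t)$. This correspondence maps $[\kappa^{-1},\kappa]$ onto $[\gamma/\tilde\kappa,\gamma\tilde\kappa]$, where $\gamma^2=a(t)b(t)/(a(s)b(s))$. Replacing $C(t)$ by $C(t)/\gamma$ changes $|T_*x|$ by a factor between $1$ and $\sqrt\gamma$.

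For the upper bound, apply (8) with $\tilde\kappa$ and $d=2$ to the pair $C(s),C(t)/\gamma$. Its reference covariance is at most $\kappa I$.

For the lower bound, construct $\mathbf M$ with $\tilde\kappa$ in place of $\kappa$. Working eigenvalue by eigenvalue, the correspondence gives class covariances within a factor $\kappa$ of each other such that $C(s)=I$ and $C(t)=\gamma(\mathbf M'\mathbf M)^{-1}$. Their reference covariance is at most $C(s)=I$, so (c) applies. ∎

## Appendix D. Proof of Theorem 3.2

**Lemma 2.** *Let $y:[0,1]\to\mathbb R^k$ be a smooth curve of unit vectors with speed at most $L$, where $0<L<\pi/2$. For any $s_1,\dots,s_k\in[0,1]$,*
$$\sum_iy_i(s_i)^2\ge1-\sin L.$$

*Proof.* Put $\omega=\pi/4-L/2$ and use the parameter $u=\omega+Ls\in[\omega,\pi/2-\omega]$, in which the speed is at most $1$. Let $u_i=\omega+Ls_i$. For $h=y_i$,
$$\frac{d}{du}(h^2\tan u)=(\dot h+h\tan u)^2+h^2-\dot h^2,$$
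$$\frac{d}{du}(-h^2\cot u)=(\dot h-h\cot u)^2+h^2-\dot h^2.$$
Integrate the first identity over $[\omega,u_i]$ and the second over $[u_i,\pi/2-\omega]$. Summing over $i$ gives
$$\sum_iy_i(u_i)^2(\tan u_i+\cot u_i)-2\tan\omega\ge\int(1-|\dot y|^2)\,du\ge0.$$
Since $\tan u_i+\cot u_i\le1/(\sin\omega\cos\omega)$, the required sum is at least $2\sin^2\omega=1-\sin L$. ∎

**Lemma 3.** *Let $G\ge2$, $k\ge3G$ and $\alpha=\min\{\arcsin G^{-1/2},\ (2\pi)^{-1}\log\kappa\,\log(k/G)\}$. Then*
$$\Lambda_{k,G}(\kappa)^{-1/2}\le\cos\alpha-\sqrt{G-1}\,\sin\alpha+O\big(1/\log(k/G)\big),$$
*with an absolute implied constant.*

*Proof.* Put $m=\lfloor k/G\rfloor-1$ and
$$h=\sum_{l=1}^m\frac1{2l-1}\ge\tfrac12\log(2m+1)\ge\tfrac12\log(k/G).$$
On $\mathbb R^{2m}$, let $S$ be the lower shift and $D=\operatorname{diag}(-1,1,\dots,-1,1)$. Define
$$A=\frac\alpha h\sum_{j\text{ odd}}\frac{S^j}j,\qquad M=\exp(-DA)=\cos A-D\sin A,$$
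where the last equality uses $DA=-AD$. Clearly $\|A\|\le\alpha$.

The matrix $A-A'$ is Toeplitz, and $\sum_{j\text{ odd}}\sin(jt)/j=\pm\pi/4$ almost everywhere. Hence $\|A-A'\|\le\pi\alpha/(2h)\le\frac12\log\kappa$. Since $DA+(DA)'=D(A-A')$, differentiating $|e^{-tDA}x|^2$ shows that the singular values of $M$ lie in $[\kappa^{-1/4},\kappa^{1/4}]$.

Use $p=(m+1)G\le k$ blocks of size one. For each class $g$, define a $p\times2m$ matrix $V_g$ as follows. Column $2j$ is the unit vector at position $g+jG$. Column $2j-1$ is the normalized indicator of the $G-1$ positions just before it. The columns are orthonormal and their supports are in increasing order. Therefore
$$T_g=\kappa^{-1/4}\big(I+V_g(M-I)V_g'\big)$$
is lower triangular with positive diagonal, and $\Sigma^{(g)}=(T_g'T_g)^{-1}$ satisfies (2). Assign step $i$ entirely to the class $g\equiv i\pmod G$.

Let $\mathbf e$ and $\mathbf o$ be the indicator vectors of the even and odd positions of $\mathbb R^{2m}$. Then $V_g'\mathbf 1=\mathbf e+\sqrt{G-1}\,\mathbf o$. The first $G$ entries of $\kappa^{1/4}T_*\mathbf 1$ equal $1$. Its entry $g+jG$ equals entry $2j$ of
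$$z=(\cos A)\mathbf e-\sqrt{G-1}\,(\sin A)\mathbf o.$$

Entry $i$ of $A\mathbf o-\alpha\mathbf e$, and of $A\mathbf e-\alpha\mathbf o$, has modulus at most $(\alpha/h)(1+\log(2m/i))$. Both vectors therefore have norm at most $4\alpha\sqrt m/h$. By telescoping, $A^n\mathbf e$ for even $n$ and $A^n\mathbf o$ for odd $n$ are within $4n\alpha^n\sqrt m/h$ of $\alpha^n\mathbf e$. Summing the power series gives
$$\big|z-(\cos\alpha-\sqrt{G-1}\sin\alpha)\mathbf e\big|\le4\sqrt G\,\alpha\exp(\alpha)\sqrt m/h.$$
The coefficient of $\mathbf e$ is nonnegative, and $\sqrt G\alpha\le\pi/2$. Thus
$$\frac{|T_*\mathbf 1|}{|\mathbf 1|}\le\cos\alpha-\sqrt{G-1}\sin\alpha+O(1/h)+(m+1)^{-1/2}.\qquad∎$$

**The upper bound.** Assume $p=k$ and use $T_s$ from Appendix C. The matrix $N=\dot T_sT_s^{-1}$ is lower triangular. Differentiating $T_sC(s)T_s'=I$ gives
$$N+N'=-T_s(\Sigma^{(2)}-\Sigma^{(1)})T_s',\qquad\|N+N'\|\le\kappa-1.$$
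Also $(N-N')_{ij}=\operatorname{sgn}(i-j)(N+N')_{ij}$. With $\varphi_l=(2l-1)\pi/k$,
$$\operatorname{sgn}(j)=\frac1k\sum_{l=1}^k\cot(\varphi_l/2)\sin(j\varphi_l)\qquad(|j|<k).$$
For $j\ge1$, this follows from $\cot(\varphi/2)\sin j\varphi=1+2\sum_{r=1}^{j-1}\cos r\varphi+\cos j\varphi$, because each cosine sums to zero over $l$.

Entrywise multiplication by $\sin((i-j)\varphi)$ does not increase the operator norm, since it combines two diagonal unitary conjugations with coefficients of modulus $1/2$. Moreover,
$$\frac1k\sum_l|\cot(\varphi_l/2)|\le\frac4\pi\sum_{l\le k/2}\frac1{2l-1}\le\frac{4+2\log k}\pi.$$
Hence $\|N\|\le\frac12\big(1+(4+2\log k)/\pi\big)(\kappa-1)\le L$.

The curve $y(s)=T_sx/|T_sx|$ therefore has speed at most $L$. By Lemma 2,
$$|T_*x|^2=\sum_i|T_{s_i}x|^2\,y_i(s_i)^2\ge\kappa^{-1}(1-\sin L)|x|^2.$$

**The limit.** Since $L\to\tau$, this gives the upper limit when $\tau<\pi/2$. If $\tau=0$, the lower limit follows from $\Lambda_{k,2}\ge1$. If $\tau>0$, then $k\to\infty$, and Lemma 3 applies with $G=2$ and $2\alpha\to\min(\tau,\pi/2)$. The identity $(\cos\alpha-\sin\alpha)^2=1-\sin2\alpha$ finishes the proof. ∎

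## Appendix E. Proof of Theorem 3.3

Assume $p=k$. Since $G\ge k$, the matrices $C_i$ can be chosen freely between $I$ and $\kappa I$.

Let $C$ be an $i\times i$ matrix in this range, with $i\ge2$. Let $v$ and $h$ be the regression coefficient and residual variance of its last coordinate, and let $e$ be the last unit vector. Then $C^{-1}e=(-v',1)'/h$. Put $c_\pm=(1\pm\kappa^{-1})/2$. The condition $\|C^{-1}-c_+I\|\le c_-$ gives $|C^{-1}e-c_+e|\le c_-$, which is equivalent to
$$|v|^2\le(h-1)(\kappa-h)/\kappa.\tag{9}$$
Conversely, every pair satisfying (9) occurs: take $C^{-1}-c_+I$ to be a suitable multiple of a reflection.

Let $\Sigma_i$ be the leading $i\times i$ submatrix of $\Sigma_*$, and let $U=(I,v)'$. Then $\Sigma_i=U\Sigma_{i-1}U'+hee'$. For $\xi>\kappa$, put $D=\xi I-hee'$. The inequality $\Sigma_i\preceq\xi I$ means that $\|D^{-1/2}U\Sigma_{i-1}^{1/2}\|\le1$, or equivalently
$$\frac I\xi+\frac{vv'}{\xi-h}\preceq\Sigma_{i-1}^{-1}.$$
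The most restrictive choice has equality in (9), with $v$ along a top eigenvector of $\Sigma_{i-1}$. Furthermore,
$$\max_{1\le h\le\kappa}\frac{(h-1)(\kappa-h)}{\xi-h}=(\sqrt{\xi-1}-\sqrt{\xi-\kappa})^2,$$
attained at $\xi-h=\sqrt{(\xi-1)(\xi-\kappa)}$.

The right side of (4) decreases strictly from $1$ to $0$ as $\lambda_i$ runs over $[\kappa,\infty)$. Induction from $\max\Sigma_1=\kappa$ now gives $\max\|\Sigma_i\|=\lambda_i$.

Finally, (4) can be written as
$$\frac{\lambda_i}{\lambda_{i-1}}=1+\frac{(\kappa-1)^2\lambda_i}{\kappa(\sqrt{\lambda_i-1}+\sqrt{\lambda_i-\kappa})^2}.$$
This ratio is at least $K$ and equals $K+O(1/\lambda_i)$. The errors are summable, so $\lambda_k/K^k$ converges to a finite positive limit. ∎

## Appendix F. Proof of Theorem 3.4

**(a) Stability.** Assume $p=k$. Put $\Gamma=\frac{\kappa+1}2T_*T_*'$ and $Y_g=T_*\Sigma^{(g)}T_*'-\Gamma$. By (2), $\|Y_g\|\le\frac{\kappa-1}2\|\Gamma\|$. The rows of $T_*$ satisfy (5), so
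$$(I-\Gamma)_{ij}=\sum_gw^{(g)}_{\max(i,j)}(Y_g)_{ij}.\tag{10}$$

We bound the right side for fixed symmetric matrices $Y_g$ and any design. Its norm is convex in the design, so we may assign each step to a single class. Suppose that class $g$ receives $k_g$ steps. Let $X_g$ keep the corresponding rows of the lower triangle of $Y_g$, and put $X=\sum_gX_g$. The right side of (10) is $X+X'-\operatorname{diag}X$, whose norm is at most $3\|X\|$. Since the $X_g$ occupy disjoint rows, $\|X\|^2\le\sum_g\|X_g\|^2$.

Restricting a matrix to a staircase with $r\ge1$ rows multiplies its norm by at most $1+\log_2r$. Indeed, remove the rectangle whose upper right corner is the end of the middle row. What remains is two staircases on disjoint rows and columns, each with at most $r/2$ rows, and induction applies.

Thus $\|X_g\|\le3\log(e+k_g)\|Y_g\|$. The function $\log^2(e+x)$ is concave for $x\ge0$, and $\log(e+k/G)\le2\log(2k/G)$. It follows that
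$$\|I-\Gamma\|\le18\sqrt G\log(2k/G)\max_g\|Y_g\|\le9\eta\|\Gamma\|.$$
For $\eta\le1/36$, this gives $\|I-\Gamma\|\le12\eta\le1/3$ and $\|\Gamma^{-1}-I\|\le18\eta$. The matrix $\Sigma_*$ has the same eigenvalues as $\frac{\kappa+1}2\Gamma^{-1}$, and $\kappa-1\le2\eta$. Hence $\|\Sigma_*-I\|\le20\eta$.

**(b) Instability.** Part (a) handles $\eta\to0$. Otherwise, pass to a subsequence on which $\eta$ has a limit in $(0,\infty]$, and on which $k/G$ either stays bounded or tends to infinity.

If $k/G$ is bounded, Theorem 3.3 gives
$$\Lambda_{k,G}\ge\Lambda_{G,G}\ge1+\frac{(G-1)(\kappa-1)^2}{4\kappa}\ge1+c\eta^2$$
for some $c>0$. Both claims follow.

If $k/G\to\infty$, use Lemma 3. Its main term vanishes when $\alpha=\arcsin G^{-1/2}$, which eventually holds if $\eta\to\infty$. Otherwise $\sqrt G\alpha\sim\eta/(2\pi)$, and the main term stays bounded away from $1$. ∎

## Appendix G. Proof of Theorem 4.1

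Put $\delta=\mu^{(1)}-\mu^{(2)}$. Suppose that the estimated means are consistent and the covariance estimate converges to a positive definite matrix $A$. With $v=A^{-1}\delta$, the LDA error converges to
$$\frac12\sum_{g=1}^2\Phi\left(-\frac{v'\delta}{2\sqrt{v'\Sigma^{(g)}v}}\right).\tag{11}$$

**(a) Upper bounds.** We have $v'\delta\ge|v|^2/\|A^{-1}\|$ and $v'\delta\ge\Delta^2/\|A\|$. Taking the geometric mean shows that (11) is at most
$$\Phi\left(-\frac{\Delta}{2\sqrt{\kappa\|A\|\|A^{-1}\|}}\right).$$
The choices $A=C_k$ and $A=C_1$ give the claims for the complete cases and for Algorithm 3.1. For EPEM, (3) gives $\|\Sigma_*^{-1}\|\le k$. Hence
$$e_k\le\Phi\Big(-\Delta\big/\big(2\sqrt{\kappa k\Lambda_{k,2}}\big)\Big).$$

**(b) Lower bound.** Take any problem with $k-1$ steps, and let $\lambda$ be the top eigenvalue of its limit. Insert a new first step with equal class sizes, containing one independent variable of variance $1$. The new limit has orthonormal eigenvectors $u_0$ and $u_1$ with eigenvalues $1$ and $\lambda$. Choose
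$$\delta=\Delta\,\frac{u_0+\sqrt\lambda\,u_1}{\sqrt{1+\lambda}}.$$
Then $v'\delta/|v|=2\Delta\sqrt\lambda/(1+\lambda)\le2\Delta/\sqrt\lambda$. Using (11) and taking the supremum gives
$$e_k\ge\Phi\Big(-\Delta\big/\sqrt{\Lambda_{k-1,2}}\Big).$$

As $x\to0$, we have $\frac12-\Phi(-x)\sim x/\sqrt{2\pi}$. Theorem 3.1 now gives the stated limit. ∎
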